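# Limits to robust estimation of occupation probabilities under a misspecified censoring model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the augmented inverse probability weighted estimator of occupation probabilities whose regressions are fitted to weighted responses, when the weights come from a wrong censoring model. If the propensity score and the regressions are exact, its bias in every state is minus a Kullback–Leibler-type divergence. We then find the minimax error over all estimators, up to constants, in the model that assumes only coarsening at random, positivity and error bounds for the fitted functions. Take an exact propensity score, exact regressions and a censoring hazard error $\varepsilon\le1$. After $m$ rounds of regression the minimax error is $n^{-1/2}+(\varepsilon/2)^{m+1}/(m+1)!$, where $\varepsilon$ bounds the integrated absolute error. After one round at $J$ equally spaced horizons it is $n^{-1/2}+\varepsilon^2J^{-1/2}$, where $\varepsilon$ is a uniform bound on a unit time interval. The lower bounds use a continuous baseline covariate and a time-dependent covariate.

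## 1. Introduction

Patients who move between health, illness and death often leave a study for reasons tied to their history. Occupation probabilities can then be recovered by weighting with the inverse probability of remaining uncensored. Since a model for that probability may be wrong, one usually adds an augmentation term, built from predictions of the final state given the history so far.

Maltzahn, Lukáts & Røysland (2026) develop such estimators for general non-Markov multistate processes. Following Hubbard et al. (2000), they obtain the predictions by regressing inverse weighted responses on the history. The predictions therefore inherit any error in the weights, and the authors claim consistency only under a correct censoring model. In their simulations with a wrong censoring model, augmentation nevertheless removes much of the bias. Their Section 4.3 leaves open how much of the rest a better regression could remove.

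In this paper we answer that question and determine how far any other use of the same regressions can go.

* With an exact propensity score and perfect regressions, the bias is never positive. It vanishes in all states only if the terminal weights are correct (Theorem 1). Improving the regression can even create bias.
* Given only the fitted functions at one horizon and bounds on their errors, no estimator has a smaller order of worst-case error than theirs. Refitting the regressions helps, and we find the optimal order for every number of rounds (Theorem 2).
* Exact regressions at $J$ equally spaced horizons reduce the squared censoring error by a factor of order $J^{1/2}$, and no more, when the hazard error is uniformly bounded (Theorem 3).

For bias formulae with a point treatment, see Waernbaum & Pazzagli (2017). With a single censoring time, regressing weighted responses squares the relative weight error, an elementary form of twicing (compare Newey et al., 2004). Regression of augmented responses is due to Rubin & van der Laan (2007), and Luedtke et al. (2017) apply it sequentially in discrete time. Tang et al. (2020) relate a similar iteration to Taylor expansions in reinforcement learning.

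The closest lower bounds are the structure-agnostic ones of Balakrishnan et al. (2023) and Jin & Syrgkanis (2024), whose formulation we adopt. See Gu et al. (2026) and Hu & Simchi-Levi (2026) for refinements in the partially linear model. In those problems the two nuisance errors are constrained separately. Here the error of an exact regression is generated by the censoring error, so a lower bound must hide a change in the censoring hazard from the regressions at every time point. Our construction for doing so is combined with the fine-partition argument of Robins & Ritov (1997) and with moment matching as in Lepski et al. (1999).

In Section 2 we describe the data and give the exact bias. In Section 3 we define two estimators and state the minimax rates. Section 4 presents two example scenarios and Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2. Bias under a misspecified censoring model

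### 2.1. Data description, target and working models

Fix a treatment arm and let $A=1$ indicate membership of it. The full data process $X$ in this arm consists of a multistate process $Z$ on $\{1,\dots,K\}$, time-dependent covariates $L$, and baseline covariates $W$ that include the initial state. Write $\mathcal F_u$ for the history of $X$ up to time $u$, so that $\mathcal F_0=\sigma(W)$. Let $\tau>0$ be the absorption time, $t_0$ the horizon and $T=\tau\wedge t_0$. The targets are
$$\psi_j=E(H_j),\qquad H_j=1\{Z(T)=j\}.$$

We assume coarsening at random. Given $X$, the probability of $A=1$ is $\pi_0(W)$, and the censoring time $C$ has an adapted hazard $\lambda_0(u)$. We observe $(W,A)$. If $A=1$ we also observe $\tilde T=T\wedge C$, $\Delta=1\{C\ge T\}$ and the path of $X$ up to $\tilde T$. Data from the other arm are unrestricted.

The analyst has a working propensity score $\pi_1$ and an adapted working hazard $\lambda_1$. All fitted functions are treated as fixed. They may be large-sample limits or fits from an independent sample. For $i=0,1$ put $\Lambda_i(u)=\int_0^{u\wedge T}\lambda_i$ and $G_i=\exp(-\Lambda_i)$, and assume that $\pi_i$ and $G_i(T)$ are bounded away from zero. Misspecification is described by
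$$\rho=\frac{\pi_0(W)}{\pi_1(W)},\qquad D_u=\Lambda_1(u)-\Lambda_0(u),\qquad D=D_T,\qquad R=e^{D}=\frac{G_0(T)}{G_1(T)}.$$

### 2.2. The regression approach

Let $N^C(u)=1\{\tilde T\le u,\Delta=0\}$ and $dM_1(u)=dN^C(u)-1\{\tilde T\ge u\}\lambda_1(u)\,du$. For a bounded adapted process $f$, define a response and its regression by
$$Y_j(u;f)=G_1(u)\left\{\frac{\Delta H_j}{G_1(T)}+\int_{(u,\tilde T]}\frac{f(s)}{G_1(s)}\,dM_1(s)\right\},$$
$$(\mathcal R_jf)(u)=E\{Y_j(u;f)\mid\mathcal F_u,\ \tilde T>u,\ A=1\}.$$
We take jointly measurable versions. Statements about regressions hold for each $u$, almost surely on $\{T>u\}$.

Maltzahn et al. regress $Y_j(u;0)$ on the history. Their fit $\hat\eta_j$ thus targets $\eta_j=\mathcal R_j0$, and we call it *exact* if $\hat\eta_j=\eta_j$. Their baseline regression $Q$ is the case $u=0$. With $P_n$ the empirical mean over $n$ independent observations, define
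$$\hat\psi(Y,Q)=P_n\left[\frac{A}{\pi_1(W)}\{Y-Q(W)\}+Q(W)\right].\tag{1}$$
Their one-step estimator is $\hat\psi_j^\mu=\hat\psi\{Y_j(0;\hat\eta_j),\hat\eta_j(0)\}$.

### 2.3. Exact bias

Let $\phi(r)=r\log r-r+1$. This function is convex, nonnegative and zero only at $r=1$.

**Theorem 1.** *Let $\xi_j=\hat\eta_j-\eta_j$ be bounded and put $\mu_j=E(\hat\psi^\mu_j)$. Then*
$$\mu_j-\psi_j=-E\{H_j\phi(R)\}-E[(\rho-1)\{H_jR\log R+\xi_j(0)\}]-E\left\{\rho\int_0^T\xi_j(u)e^{D_u}\,dD_u\right\}.\tag{2}$$
*If $\pi_1=\pi_0$ and the regressions for all states are exact, the following hold.*

*(a) We have $\mu_j\le\psi_j$, with equality if and only if $G_1(T)=G_0(T)$ almost surely on $\{H_j=1\}$.*

*(b) If $\psi_j>0$ and $\psi_j^0$ is the mean of the unaugmented weighted estimator, then*
$$\psi_j-\mu_j\ge\psi_j\,\phi(\psi^0_j/\psi_j),$$
*with equality when $R$ is constant on $\{H_j=1\}$.*

*(c) The total bias is $\sum_j|\mu_j-\psi_j|=E\{\phi(R)\}=1-\sum_j\mu_j$, and*
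$$\mu_j\le\psi_j\le1-\sum_{l\ne j}\mu_l.\tag{3}$$

Since $\phi(r)\sim(r-1)^2/2$ as $r\to1$, part (b) says that perfect regression can at best square a small relative bias. The residual bias is present under strict positivity.

By (c), the amount by which the $K$ estimates fall short of summing to one estimates their total bias. With a correct propensity score, the bounds (3) are themselves doubly robust. They hold if the regressions are exact, and they hold with equality if the censoring model is correct.

## 3. Optimal use of the fitted regressions

### 3.1. Two proposed estimators

*Repeated regression*

Set $\hat\eta_j^{(0)}=0$. In round $r=1,\dots,m$, obtain $\hat\eta_j^{(r)}$ by regressing $Y_j(u;\hat\eta_j^{(r-1)})$ on the history. The first round is the regression of Section 2.2.

We combine the rounds by Chebyshev acceleration (Golub & Varga, 1961). Let $\varepsilon_G$ be a bound on $\int_0^T|\lambda_1-\lambda_0|$. Let $p_m$ be the polynomial of degree at most $m$ that interpolates $e^{-x}$ at the $m+1$ Chebyshev zeros of $[-\varepsilon_G,\varepsilon_G]$. Define weights $w_{m,r}$ by
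$$p_m=\sum_{r=0}^m w_{m,r}s_r,\qquad s_r(x)=\sum_{i=0}^r\frac{(-x)^i}{i!},$$
and put
$$\hat\psi_j^{\rm rep}=\hat\psi\left\{\sum_{r=0}^m w_{m,r}Y_j(0;\hat\eta_j^{(r)}),\ \sum_{r=0}^{m-1}w_{m-1,r}\,\hat\eta_j^{(r+1)}(0)\right\}.$$

*Pooling over horizons*

An analyst who estimates the whole occupation curve has already run first-round regressions at several horizons. Let these horizons be $u_k=kt_0/J$ for $k=1,\dots,J$, with $u_0=0$. Write $\eta_l(u;u_k)$ for the exact regression with $u_k$ in place of $t_0$. Put
$$c_k=\sum_{l=1}^K\eta_l(u_{k-1};u_k),\qquad \Pi(u)=\prod_{k\ge1:\,u_k\le u}c_k,\qquad \hat\psi_j^{\rm pool}=\hat\psi\{Y_j(0;\eta_j/\Pi),\eta_j(0)\},$$
where $c_k=1$ if $T\le u_{k-1}$. This is the one-step estimator with a rescaled augmentation, and it needs no new regression.

### 3.2. Statistical model

Fix $\kappa\in(0,1/10]$, and let $0<\varepsilon_G\le1$, $0\le\varepsilon_\pi\le1/2$ and $0\le\varepsilon_\eta\le1$.

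**Assumptions:**

1. *Positivity:* $\pi_1(W)\ge\kappa$ and $G_1(T)\ge\kappa$ almost surely.
2. *Working models:* $|\rho-1|\le\varepsilon_\pi$ and $\int_0^T|\lambda_1-\lambda_0|\,du\le\varepsilon_G$ almost surely.
3. *Regressions:* $|\hat\eta_l^{(r)}-\mathcal R_l\hat\eta_l^{(r-1)}|\le\varepsilon_\eta$ for every state $l$ and every $r=1,\dots,m$.

Assumption 3 measures each fit against the regression of the response actually used. Nothing else is assumed about the law, including the initial state and the covariates. We suppose only that some transition into or out of the target state $j$ is allowed.

Define
$$\mathfrak M^{\rm rep}_{n,m}=\inf_{\hat\psi}\sup E|\hat\psi-\psi_j|.$$
The supremum is over all laws and fitted functions that satisfy Assumptions 1–3. The infimum is over all estimators that use the sample, the fitted functions and the error bounds.

Define $\mathfrak M^{\rm pool}_{n,J}$ in the same way, with two changes. The hazard bound in Assumption 2 becomes $|\lambda_1-\lambda_0|\le\varepsilon_G/t_0$. The regressions supplied are the exact first-round regressions for all states at $u_1,\dots,u_J$.

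### 3.3. Minimax rates

Below, $\asymp$ and $\lesssim$ hide constants that depend only on $\kappa$. Put
$$b_m=\frac{(\varepsilon_G/2)^m}{m!}.$$

**Theorem 2.** *Under Assumptions 1–3, for all $n,m\ge1$,*
$$\mathfrak M^{\rm rep}_{n,m}\asymp n^{-1/2}+b_{m+1}+\varepsilon_\pi b_m+\varepsilon_\eta(\varepsilon_G+\varepsilon_\pi).$$
*The estimator $\hat\psi_j^{\rm rep}$ attains this order. For $m=1$ the order is*
$$n^{-1/2}+(\varepsilon_G+\varepsilon_\eta)(\varepsilon_G+\varepsilon_\pi),\tag{4}$$
*and the one-step estimator $\hat\psi^\mu_j$ also attains it.*

The products $\varepsilon_\pi\varepsilon_G$ and $\varepsilon_\pi\varepsilon_\eta$ in (4) are the counterparts of the two products in the rate assumption of Maltzahn et al. Neither can be dropped by changing the estimator. Root-$n$ estimation from one round at one horizon also requires $\varepsilon_G=O(n^{-1/4})$, even if the propensity score and all $K$ regressions are known exactly.

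Now fix $\varepsilon_G$ and let the regressions be exact. For any $c>0$, Stirling's formula shows that $(1/2+c)\log n/\log\log n$ rounds give the root-$n$ rate. With $(1/2-c)\log n/\log\log n$ rounds, no estimator attains it.

**Theorem 3.** *In the second model of Section 3.2, with exact regressions and uniformly bounded hazard error, for all $n,J\ge1$,*
$$\mathfrak M^{\rm pool}_{n,J}\asymp n^{-1/2}+\varepsilon_G^2J^{-1/2}+\varepsilon_\pi\varepsilon_G.$$
*The estimator $\hat\psi_j^{\rm pool}$ attains this order.*

With a correct propensity score and fixed $\varepsilon_G$, pooling thus needs of order $n$ horizons to reach the root-$n$ rate.

## 4. Example scenarios

### 4.1. A scenario in which better regression creates bias

Let treatment be randomized with known probability, and let $Z$ have no absorbing state. Suppose censoring depends only on a baseline covariate $W$ that is independent of $Z$. Take $\lambda_1$ to be the marginal censoring hazard, which is the limit of a Cox fit without covariates.

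Then $R$ is the density of the law of $W$ among the uncensored with respect to its law in the population. Since $E(R)=1$ and $R$ is independent of $H_j$, the unaugmented estimator is unbiased. So is the one-step estimator with any bounded regression that ignores $W$, because the censoring model is correct once $W$ is discarded.

With the exact regression, Theorem 1 gives
$$\mu_j=\psi_j\{1-E(R\log R)\}.$$
The relative bias is minus the Kullback–Leibler divergence between the two laws of $W$.

If $G_0(t_0\mid W)$ equals $1$ or $1/2$ with equal probability, a quarter of the sample is censored and $\mu_j\approx0.943\,\psi_j$ in every state. If it equals $1$ with probability $0.1$ and $0.03$ otherwise, then $\mu_j\approx-0.32\,\psi_j$.

In this scenario, replacing $\eta_j$ by $\eta_j/\sum_l\eta_l$ removes the bias. The next scenario shows that no such repair works in general.

### 4.2. A scenario that is hard for every estimator

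The scenario has the following parameters: an integer $\ell\ge1$, numbers $\delta\in[0,1/\ell]$ and $\gamma\in[0,1/2]$, a random variable $V$ with finitely many values in $[-1,1]$, and a function $h$ with $|h|\le1$.

Divide $[0,t_0]$ into thirds. Split the first third into equal intervals $I_1,\dots,I_\ell$, and call the other two thirds $I_V$ and $I_Z$. Each interval has a local clock running linearly from $0$ to $1$, and all slopes refer to these clocks.

Let $W$ be uniform on $[0,1]$ and take $\pi_1=1/2$. Let $\Lambda_1$ have slope $1/\ell$ on each $I_k$, slope $1$ on $I_V$ and slope $0$ on $I_Z$. Then $G_1\ge e^{-2}>\kappa$.

For $\theta\in\{-1,1\}^\ell$, define a law $P_\theta$ as follows.

1. The propensity score is $\pi_0=(1+\gamma\theta_1)/2$.
2. On $I_k$, at an independent uniform local time $\zeta_k$, the covariate $L$ records the sign $S_k=\theta_k$. The process $D_u$ has slope $\delta\theta_k$ before $\zeta_k$ and slope $-\delta S_k$ afterwards.
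3. At the start of $I_V$, the covariate records an independent draw of $V$ and a binary variable $B$, where
$${\rm pr}(B=1\mid V,\text{past})=\{1+\sigma h(V)\}/2,\qquad\sigma={\rm sign}(S_1+\dots+S_\ell),$$
with ${\rm sign}(0)=0$. The process $D_u$ has slope $V$ on $I_V$ and slope $0$ on $I_Z$.
4. Fix an allowed transition $z\to z'$ with $j\in\{z,z'\}$. The process $Z$ starts in $z$. If $B=1$, it moves to $z'$ at an independent uniform time in $I_Z$. It makes no other move.

The true cumulative censoring hazard is $\Lambda_0(u)=\Lambda_1(u)-D_u$, which is nondecreasing. The target is ${\rm pr}(B=1)$ or its complement. The censoring error satisfies
$$\int_0^T|\lambda_1-\lambda_0|\,du=\ell\delta+|V|,\qquad|\lambda_1-\lambda_0|\le3\max(\ell\delta,|V|)/t_0.\tag{5}$$

Step 2 hides the censoring hazard. At local time $s<\zeta_k$, the remaining increment of $D_u$ over $I_k$ is
$$\delta\theta_k(2\zeta_k-s-1).\tag{6}$$
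Given $\zeta_k>s$, this is uniform on $[-\delta(1-s),\delta(1-s)]$ for either value of $\theta_k$. The current censoring hazard depends on $\theta_k$, but the conditional law of the future weight error does not.

Step 3 hides the effect of the signs on the outcome, provided that
$$E\{h(V)e^VV^r\}=0\qquad(r=0,\dots,m-1).\tag{7}$$
Under (7), the first $m$ rounds of exact regression are the same for all $\theta$. In Appendix C we let $\theta$ vary rapidly with $W$. The data then look like a sample from another admissible law, whose occupation probability is different.

## 5. Discussion

### 5.1. Improving the regression or the response

Once the regression is exact, the bias left in (2) is a property of the response being regressed. Theorems 2 and 3 quantify two ways of reducing it. Refitting with augmented responses gives factorial decay in the number of rounds, whereas reusing other horizons gives only square-root decay in their number.

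### 5.2. Scope of the results

The lower bounds concern the information in the stated fits and the sample. They do not rule out a better model for the censoring hazard, which would lower $\varepsilon_G$. They also use laws that vary rapidly with $W$, so smoothness assumptions could permit smaller errors.

The cumulative hazards are taken to be absolutely continuous. This covers such limits, and linear interpolations, of Breslow's estimator. Theorem 3 assumes exact regressions. We have not determined the leading constants, or the joint rate when rounds and horizons both increase.

## Appendix A. Exact bias

For a polynomial $q$ and a bounded adapted process $f$, define
$$\eta_j[q](u)=E\{H_je^{D-D_u}q(D-D_u)\mid\mathcal F_u\},\qquad(\mathcal Sf)(u)=-E\left\{\int_u^Tf(s)e^{D_s-D_u}\,dD_s\,\Big|\,\mathcal F_u\right\}.$$
Let $\eta_j^{(0)}=0$ and $\eta_j^{(r)}=\mathcal R_j\eta_j^{(r-1)}$ be the exact iterates.

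**Lemma A1.** *We have $\mathcal R_jf=\eta_j[1]+\mathcal Sf$, and $\eta_j^{(r+1)}=\eta_j[s_r]$ for all $r\ge0$.*

*Proof.* Condition on $X$, $A=1$ and $C>u$, where $u<T$. For $u\le s\le T$, the probability of $C\ge s$ is $G_0(s)/G_0(u)$. The mean of $dM_1(s)$ is therefore $-\{G_0(s)/G_0(u)\}\,dD_s$, and the mean of $Y_j(u;f)$ is
$$H_je^{D-D_u}-\int_u^Tf(s)e^{D_s-D_u}\,dD_s.$$
The probability of $\{A=1,C>u\}$ given $X$ is $\pi_0(W)G_0(u)$, which is $\mathcal F_u$-measurable. Conditioning on this event leaves the law of $X$ given $\mathcal F_u$ unchanged. This proves the first claim.

Next let $f=\eta_j[q']$. The factor $1\{s<T\}e^{D_s-D_u}(\lambda_1-\lambda_0)(s)$ is $\mathcal F_s$-measurable. Fubini's theorem and iterated expectations give
$$(\mathcal Sf)(u)=-E\left\{H_je^{D-D_u}\int_u^Tq'(D-D_s)\,dD_s\,\Big|\,\mathcal F_u\right\}=-\eta_j[q-q(0)](u).$$
The last step is the chain rule for the absolutely continuous path $s\mapsto D_s$. Since $s_r'=-s_{r-1}$ and $s_r(0)=1$, the second claim follows by induction. ∎

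*Proof of Theorem 1.* With $\bar Y(W)=E(Y\mid W,A=1)$, the estimator (1) has mean
$$E\{\hat\psi(Y,Q)\}=E\{\rho\bar Y+(1-\rho)Q\}.\tag{8}$$
For the one-step estimator, Lemma A1 gives
$$\bar Y=E\{H_jR(1-D)\mid W\}+(\mathcal S\xi_j)(0),\qquad Q=E(H_jR\mid W)+\xi_j(0).$$
Substitute these in (8) and use $R(1-D)=1-\phi(R)$ to obtain (2).

If $\rho=1$ and $\xi_j=0$, then $\psi_j-\mu_j=E\{H_j\phi(R)\}$, which gives (a). Since $\psi_j^0=E(H_jR)$, part (b) is Jensen's inequality conditional on $H_j=1$. Part (c) follows from (a) and $\sum_jH_j=1$. ∎

## Appendix B. Upper bounds

We drop the index $j$ and write $Q_0=E(H\mid W)$. By (8), the absolute bias of (1) is at most
$$\tfrac32E|\bar Y-Q_0|+\varepsilon_\pi E|Q-Q_0|.\tag{9}$$
Since $\int_0^T\lambda_1/G_1\le1/\kappa$, we also have
$$|Y(0;f)|\le(1+2\|f\|_\infty)/\kappa.\tag{10}$$

### B.1. Repeated regression

*Approximation.* The monic Chebyshev polynomial of degree $m+1$ on $[-\varepsilon_G,\varepsilon_G]$ has maximum modulus $2(\varepsilon_G/2)^{m+1}$. The interpolation error formula gives
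$$|1-e^xp_m(x)|\le2e^2b_{m+1}\qquad(|x|\le\varepsilon_G).\tag{11}$$

*Weights.* Put $\alpha_i=(-1)^ip_m^{(i)}(0)$. Then $w_{m,r}=\alpha_r-\alpha_{r+1}$ and $\alpha_{m+1}=0$.

The function $g(x)=e^{-x}-p_m(x)$ has $m+1$ distinct zeros in $[-1,1]$. By Rolle's theorem, $g^{(i)}$ has at least $m+1-i$ distinct zeros there. Also $|g^{(m+1)}|\le e$ on this interval. For $i\le m$, the interpolation error formula applied to $g^{(i)}$ gives
$$|\alpha_i-1|=|g^{(i)}(0)|\le e/(m+1-i)!.$$
Hence $\sum_r|w_{m,r}|\le1+2e(e-1)<11$ for every $m\ge0$.

*Propagation of regression errors.* Iterated expectations give
$$(\mathcal S^if)(u)=(-1)^iE\left\{\int_{u<v_1<\dots<v_i<T}f(v_i)e^{D_{v_i}-D_u}\,dD_{v_1}\cdots dD_{v_i}\,\Big|\,\mathcal F_u\right\}.$$
Thus $\|\mathcal S^if\|_\infty\le e\,\varepsilon_G^i\|f\|_\infty/i!$.

Let $\xi^{(r)}=\hat\eta^{(r)}-\mathcal R\hat\eta^{(r-1)}$. By Lemma A1, $\hat\eta^{(r)}-\eta^{(r)}=\sum_{i=0}^{r-1}\mathcal S^i\xi^{(r-i)}$. It follows that
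$$\|\hat\eta^{(r)}-\eta^{(r)}\|_\infty\le e^2\varepsilon_\eta,\qquad\|\mathcal R\hat\eta^{(r)}-\eta^{(r+1)}\|_\infty\le e^3\varepsilon_G\varepsilon_\eta.$$

*Risk.* With exact iterates, $\hat\psi^{\rm rep}$ has $\bar Y=\eta[p_m](0)$ and $Q=\eta[p_{m-1}](0)$. With the fitted iterates, (11) and the last display give
$$|\bar Y-Q_0|\le2e^2b_{m+1}+11e^3\varepsilon_G\varepsilon_\eta,\qquad|Q-Q_0|\le2e^2b_m+11e^2\varepsilon_\eta.$$
By (9), the bias has the order stated in Theorem 2.

Lemma A1 gives $|\eta^{(r)}|\le e^2$, so $|\hat\eta^{(r)}|\le2e^2$. By (10), the summands in (1) are bounded uniformly in $m$. The standard deviation is therefore $\lesssim n^{-1/2}$.

For the one-step estimator, the bound (4) follows from (2), (10) and $\phi(R)=\int_0^Dxe^x\,dx\le eD^2/2$. ∎

### B.2. Pooling over horizons

Apply Lemma A1 at horizon $u_k$ and sum over the states. This gives
$$c_k=E\{\exp(D_{u_k}-D_{u_{k-1}})\mid\mathcal F_{u_{k-1}}\}.$$
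Hence $|\log c_k|\le\varepsilon_G/J$ and $e^{-1}\le\Pi\le e$. By (10), the standard deviation of $\hat\psi^{\rm pool}$ is $\lesssim n^{-1/2}$.

The sequence $U_k=\exp(D_{u_k})/\Pi(u_k)$ is a martingale with $U_0=1$ and $|U_k-U_{k-1}|\lesssim\varepsilon_G/J$. Therefore $E(U_k-1)^2\lesssim\varepsilon_G^2/J$. Between grid points, $\Pi$ is constant and $D_u$ moves by at most $\varepsilon_G/J$. Thus
$$\sup_uE\left|e^{-D_u}-\Pi(u)^{-1}\right|\lesssim\varepsilon_GJ^{-1/2}.$$

As in the proof of Lemma A1,
$$\bar Y=E\left[He^D\left\{1-\int_0^T\Pi(u)^{-1}\,dD_u\right\}\,\Big|\,W\right].$$
If $\Pi(u)^{-1}$ is replaced by $e^{-D_u}$, the expression in braces becomes $e^{-D}$ and the right side becomes $Q_0$. Since $|dD_u|\le(\varepsilon_G/t_0)\,du$, we get $E|\bar Y-Q_0|\lesssim\varepsilon_G^2J^{-1/2}$.

Finally, $|\eta(0)-Q_0|\le e^{\varepsilon_G}-1$. The upper bound in Theorem 3 now follows from (9). ∎

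## Appendix C. Lower bounds

We use the scenario of Section 4.2. A law is called *admissible* if, together with the supplied fits, it satisfies the assumptions of the model in question. The data in the other arm have a fixed law throughout.

### C.1. The regressions do not reveal the signs

**Lemma C1.** *Assume (7). Let $t\le t_0$ be a horizon that is not interior to any of $I_1,\dots,I_\ell$, or any horizon if $\delta=0$. The first $m$ exact iterates at horizon $t$, for all states, have versions that are the same functions of the history for every $\theta$. These versions do not involve $W$.*

*Proof.* By Lemma A1 it suffices to consider
$$E_\theta\left[1\{Z(t)=l\}\,e^{D_t-D_u}q(D_t-D_u)\mid\mathcal F_u\right]\tag{12}$$
for polynomials $q$ of degree less than $m$. Once $(V,B)$ has been recorded, the future law does not involve $\theta$. So let $u$ lie in the first third.

Write $D_t-D_u=U+aV$. Here $U$ is the part of the increment that falls in the first third, and $a\in[0,1]$ is the fraction of $I_V$ elapsed at time $t$. Given $\mathcal F_u$, the variable $U$ is a sum of independent terms, one for each interval.

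If the sign in the current interval has been recorded, that interval's term is a function of the history. Every other term is uniform, by (6), with a law free of $\theta$. Moreover, $U$ is conditionally independent of $(V,B)$ and of the transition time.

If $t$ precedes $I_Z$, then $Z(t)=z$. The marginal law of $V$ is free of $\theta$, and hence so is (12).

If $t\in I_Z$, then $a=1$, and the conditional probability of $Z(t)=l$ is an affine function of $B$. Thus $\theta$ enters (12) only through a multiple of
$$\sigma\,E\{e^Uh(V)e^Vq(U+V)\mid\mathcal F_u\}.$$
This is zero by (7). ∎

### C.2. The average law is again coarsened at random

Put $\beta_1={\rm artanh}\,\gamma$ and $\beta_k=0$ for $k>1$. Define $P_*$ as in Section 4.2, with three changes:

* the propensity score is $1/2$;
* at local time $s<\zeta_k$, the slope of $D_u$ is $\delta\tanh(\beta_k+\delta s)$;
* given the past and $\zeta_k=s$, the recorded sign $S_k$ is random with mean $\tanh(\beta_k+\delta s)$.

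Under the full data law of $P_*$, the signs are independent, and
$$E_*(S_k)=\int_0^1\tanh(\beta_k+\delta s)\,ds,\qquad P_*(B=1)=\tfrac12+\tfrac12E\{h(V)\}E_*(\sigma).\tag{13}$$

**Lemma C2.** *The observed data law of $P_*$ is the uniform average of the observed data laws of the $P_\theta$.*

*Proof.* Under the average, ${\rm pr}(A=1)=1/2$. Given $A=1$, the $\theta_k$ are independent, and $\theta_k=x$ with probability $e^{\beta_kx}/(2\cosh\beta_k)$. This remains the law of $\theta_k$ given the observed history on entering $I_k$, because the earlier intervals do not involve $\theta_k$.

Consider an individual who enters $I_k$ uncensored. The probability of reaching local time $s$ uncensored and with no sign recorded is
$$\sum_{x=\pm1}\frac{e^{\beta_kx}}{2\cosh\beta_k}(1-s)e^{-s/\ell+\delta xs}=(1-s)e^{-s/\ell}\,\frac{\cosh(\beta_k+\delta s)}{\cosh\beta_k}.$$
The density of observing the sign $x$ recorded at time $s$ is
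$$e^{-s/\ell}\frac{e^{x(\beta_k+\delta s)}}{2\cosh\beta_k}=e^{-s/\ell}\,\frac{\cosh(\beta_k+\delta s)}{\cosh\beta_k}\cdot\frac{1+x\tanh(\beta_k+\delta s)}2.$$

Both right sides are the corresponding quantities under $P_*$. Together they also determine the density of censoring before the sign is recorded. On the rest of $I_k$, and on $I_V$ and $I_Z$, both laws follow the same rules in terms of the recorded signs. ∎

### C.3. Reduction to testing

**Lemma C3.** *Suppose that one collection of fits, not involving $W$, makes every $P_\theta$ admissible. Then, for every $n$, the minimax risk is at least $\tfrac14|E\{h(V)\}E_*(\sigma)|$.*

*Proof.* We first check that $P_*$ is admissible. It has $\rho=1$, and the absolute slopes of $D_u$ are no larger than under $P_\theta$.

Each regression condition is equivalent to
$$\left|E\left[A1\{\tilde T>u\}\,g\,\{Y_l(u;\hat\eta_l^{(r-1)})-\hat\eta_l^{(r)}(u)\}\right]\right|\le\varepsilon_\eta E\left[A1\{\tilde T>u\}\,g\right]$$
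for all bounded nonnegative functions $g$ of the history at $u$. In Theorem 3 this applies at each horizon, with $\varepsilon_\eta=0$. These inequalities are preserved by averaging observed data laws. By Lemma C2, they hold under $P_*$.

Now split $[0,1]$ into $N$ equal cells and give each cell an independent uniform vector $\theta$. For $W$ in a cell, use the conditional law of the corresponding $P_\theta$. Every resulting law is admissible, because all the assumptions are conditional on $W$. Since $\sigma$ is symmetric, the target differs from $1/2$ by at most $N^{-1/2}$ in prior mean.

Given $W_1,\dots,W_n$ in distinct cells, Lemma C2 shows that the sample has the same law under this mixture as under $P_*$. The total variation distance between the two sample laws is therefore at most $n^2/N$.

We may restrict attention to estimators with values in $[0,1]$. By the triangle inequality and (13), the Bayes risk under the mixture and the risk under $P_*$ sum to at least
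$$\tfrac12|E\{h(V)\}E_*(\sigma)|-n^2/N-N^{-1/2}.$$
Let $N\to\infty$ and divide by two. ∎

### C.4. Moment matching

**Lemma C4.** *For $a\in(0,1]$ and $m\ge1$, there are a finitely valued $V\in[-a,a]$ and a function $h$ with $|h|\le1$ that satisfy (7) and*
$$E\{h(V)\}\ge2e^{-2}(a/2)^m/m!.$$

*Proof.* For $i=0,\dots,m$, let $v_i=a\cos(i\pi/m)$ and $\omega_i=\prod_{l\ne i}(v_i-v_l)^{-1}$. The sum $\sum_i\omega_if(v_i)$ is the $m$th divided difference of $f$. It vanishes for polynomials of degree less than $m$. For $f(v)=e^{-v}$ it equals $(-1)^me^{-x}/m!$ for some $x\in[-a,a]$.

The sign of $\omega_i$ is $(-1)^i$, which is also the value of the degree-$m$ Chebyshev polynomial at $v_i/a$. Hence $\sum_i|\omega_i|$ is the leading coefficient of that rescaled polynomial, namely $2^{m-1}a^{-m}$.

Take ${\rm pr}(V=v_i)$ proportional to $|\omega_i|e^{-v_i}$, and set $h(v_i)=(-1)^{m+i}$. Then (7) holds, and
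$$E\{h(V)\}=\frac{(-1)^m\sum_i\omega_ie^{-v_i}}{\sum_i|\omega_i|e^{-v_i}}\ge\frac{e^{-1}/m!}{e\,2^{m-1}a^{-m}}.\qquad∎$$

### C.5. Completion of the proofs

It suffices to bound each minimax risk below by the terms of its rate separately. We use $\tanh x\ge0.7x$ on $[0,1.05]$, which follows from concavity. For $\ell=1$, $\gamma=\varepsilon_\pi$ and $\delta\le1/2$, this and (13) give
$$E_*(\sigma)\ge0.7(\varepsilon_\pi+\delta/2).\tag{14}$$

*The term $n^{-1/2}$ in both theorems.* Take $\pi_0=\pi_1=1/2$ and no censoring. Let $Z$ follow step 4 with $B=1\{W\le1/2\}$. The exact regressions do not depend on the law of $W$. Estimating $\psi_j$ is then estimating a Bernoulli mean, whose minimax risk has order $n^{-1/2}$.

*The terms $b_{m+1}+\varepsilon_\pi b_m$ in Theorem 2.* Take $\ell=1$, $\gamma=\varepsilon_\pi$ and $\delta=\varepsilon_G/(m+1)$. Apply Lemma C4 with $a=m\varepsilon_G/(m+1)$. Since $\{m/(m+1)\}^m\ge e^{-1}$, we have $E\{h(V)\}\ge2e^{-3}b_m$.

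By (5) and Lemma C1, the common exact iterates make every $P_\theta$ admissible. Also $b_m\delta/2=b_{m+1}$. Lemma C3 and (14) give
$$\mathfrak M^{\rm rep}_{n,m}\ge0.35\,e^{-3}(b_{m+1}+\varepsilon_\pi b_m).$$

*The term $\varepsilon_\eta(\varepsilon_G+\varepsilon_\pi)$ in Theorem 2.* Take $\ell=1$, $\gamma=\varepsilon_\pi$, $\delta=\varepsilon_G/2$, $V=0$ and $h=\varepsilon_\eta$. Supply as fits the common exact iterates for $h=0$, which exist by Lemma C1.

Changing $h$ from $0$ to $\varepsilon_\eta$ does not change the operator $\mathcal S$, because $D_u$ is constant once $B$ is recorded. It changes each $\eta_l[1]$ by at most $e^{\delta}\varepsilon_\eta/2\le\varepsilon_\eta$. Assumption 3 therefore holds by Lemma A1. Lemma C3 and (14) give
$$\mathfrak M^{\rm rep}_{n,m}\ge0.175\,\varepsilon_\eta(\varepsilon_\pi+\varepsilon_G/4).$$
Together with Appendix B.1, this proves Theorem 2. ∎

*The term $\varepsilon_\pi\varepsilon_G$ in Theorem 3.* Apply Lemma C4 with $m=1$ and $a=\varepsilon_G/3$, so that $E\{h(V)\}\ge e^{-2}\varepsilon_G/3$. Take $\ell=1$, $\delta=0$ and $\gamma=\varepsilon_\pi$. Admissibility follows from (5) and Lemma C1. Lemma C3 and (14) give $\mathfrak M^{\rm pool}_{n,J}\gtrsim\varepsilon_\pi\varepsilon_G$.

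*The term $\varepsilon_G^2J^{-1/2}$ in Theorem 3.* Keep the same $V$ and $h$, and take $\ell=J$, $\gamma=0$ and $\delta=\varepsilon_G/(3J)$. The intervals $I_k$ have length $t_0/(3J)$, so no horizon is interior to one of them. Admissibility again follows from (5) and Lemma C1.

Under $P_*$, the signs are independent with a common mean $p\in[0.35\delta,\delta/2]$. Let $\Sigma$ be a sum of $J$ independent fair signs. A change of measure gives
$$E_*(\sigma)=(1-p^2)^{J/2}E\{\sinh(|\Sigma|\,{\rm artanh}\,p)\}\ge\tfrac12\,p\,E|\Sigma|,$$
where we used $p\le1/(6J)$. By Hölder's inequality,
$$E|\Sigma|\ge\frac{\{E(\Sigma^2)\}^{3/2}}{\{E(\Sigma^4)\}^{1/2}}\ge(J/3)^{1/2}.$$
Hence $E_*(\sigma)\gtrsim\varepsilon_GJ^{-1/2}$, and Lemma C3 gives $\mathfrak M^{\rm pool}_{n,J}\gtrsim\varepsilon_G^2J^{-1/2}$. Together with Appendix B.2, this proves Theorem 3. ∎
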